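# Irreducible automata and NFA learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of a theorem of García, Vázquez de Parga, Álvarez and Ruiz: their state-merging algorithm OIL identifies the regular languages in the limit, whatever the order of the merges. The proof consists of an elementary bound on the size of irreducible automata and two uses of the fact that there are finitely many automata of bounded size.

**Keywords:** Grammatical inference; Finite automata; State merging

## 1. Introduction

A learner identifies a language in the limit if, as it reads more and more labeled words, it eventually settles on a correct description of the language. This model is due to Gold [9]. For regular languages, a standard method starts from an automaton for the positive examples and merges states as long as no negative example is accepted. The *RPNI* algorithm [12] does so in a fixed order and outputs deterministic automata.

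García, Vázquez de Parga, Álvarez and Ruiz [6] showed that with nondeterministic automata the order may be arbitrary. Their main result [6, Proposition 20] is the convergence of an algorithm of this kind, called *OIL*. Implementations were evaluated in [7], and arbitrary merging in deterministic automata was later studied, under certain conditions, in [8].

The only earlier convergence proof for *OIL* that we know is the one in [6]. It embeds irreducible automata in the universal automaton of the target language. It then obtains a *universal sample* from a tree of subautomata, built by juxtaposing accepting paths, and finally constructs a negative sample that blocks the unwanted merges.

In this work we show that these constructions can be omitted. We use only that finitely many automata are irreducible in the target language. Choosing one missing word for each incorrect one replaces the tree, and a pigeonhole argument replaces the negative sample.

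The ingredients are classical. That large automata for a regular language have mergible states is known from [2,5,10]. Our proof of the size bound uses the labeling of states of Carrez [3] and Conway [4], which underlies the universal automaton (see the survey [11]); it is a direct form of the argument behind [6, Proposition 4]. Excluding finitely many wrong hypotheses by one word each is familiar from Gold's enumeration method [9] and Angluin's tell-tale sets [1]. Our contribution is the short route from the bound to the theorem. No result of these papers is assumed.

Section 2 fixes the notation. Section 3 treats irreducible automata, and Section 4 describes the algorithm and proves its convergence. Section 5, which the main proof does not use, recovers the statements of [6] about samples. Section 6 contains the conclusions.

## 2. Definitions and notations

### 2.1. Languages and automata

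We fix a finite alphabet $\Sigma$. The empty word is $\lambda$, and $\overline L=\Sigma^*-L$. The *residuals* of $L$ are the languages $u^{-1}L=\{v: uv\in L\}$. A regular language has finitely many of them.

An *automaton* $\mathcal A=(Q,\Sigma,\delta,I,F)$ has a finite set of states $Q$, transitions $\delta\subseteq Q\times\Sigma\times Q$, and sets $I,F\subseteq Q$ of initial and final states. It *accepts* the words that label a path from $I$ to $F$, *rejects* all others, and *recognizes* the set $L(\mathcal A)$ of accepted words. To accept or reject a set means to accept or reject each of its words. We write $L_q$ for the set of words that label a path from $I$ to $q$. Automata that differ only in the names of their states are identified, so there are finitely many automata with a given number of states.

For a finite set of words $D$, the *maximal automaton* $MA(D)$ is a disjoint union of paths. Each $x\in D$ contributes a path with $|x|+1$ states that spells $x$ from an initial to a final state. Thus $L(MA(D))=D$.

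For a partition $\pi$ of $Q$, the *quotient* $\mathcal A/\pi$ is obtained by replacing every state by its class in $Q$, $\delta$, $I$ and $F$. Clearly $L(\mathcal A)\subseteq L(\mathcal A/\pi)$. The partition is *trivial* if all its classes are singletons.

### 2.2. Grammatical inference

A *complete presentation* of $L$ is a sequence of *blocks* $(P_1,N_1),(P_2,N_2),\dots$ of finite sets with $\bigcup_t P_t=L$ and $\bigcup_t N_t=\overline L$. We write $P_{\le t}=P_1\cup\dots\cup P_t$, and likewise $N_{\le t}$.

An algorithm that outputs a hypothesis $\mathcal H_t$ after each block *identifies $L$ in the limit* if, on every complete presentation of $L$, the sequence $(\mathcal H_t)$ is eventually constant and its final value recognizes $L$.

## 3. Irreducible automata

In this section we show that an automaton which cannot be merged further inside a regular language $L$ recognizes $L$ as soon as it accepts a certain finite set.

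**Definition 1** ([6])**.** An automaton $\mathcal A$ is *irreducible in* a language $K$ if $L(\mathcal A)\subseteq K$ and $L(\mathcal A/\pi)\not\subseteq K$ for every nontrivial partition $\pi$.

A word outside $K$ is also outside every subset of $K$. Hence

$$\text{if $\mathcal A$ is irreducible in $K$ and $L(\mathcal A)\subseteq K'\subseteq K$, then $\mathcal A$ is irreducible in $K'$.}\tag{1}$$

**Proposition 2.** *If $L$ has $n$ residuals, every automaton $\mathcal A$ irreducible in $L$ has at most $2^n$ states.*

**Proof.** Label each state $q$ with the language
$$R(q)=\{v: L_q\,v\subseteq L\}=\bigcap_{u\in L_q}u^{-1}L,$$
the empty intersection being $\Sigma^*$. There are at most $2^n$ possible labels, and:

- (i) if $q\in I$, then $R(q)\subseteq L$, because $\lambda\in L_q$;
- (ii) if $(p,a,q)\in\delta$, then $aR(q)\subseteq R(p)$, because $L_p\,a\subseteq L_q$;
- (iii) if $q\in F$, then $\lambda\in R(q)$, because $L_q\subseteq L(\mathcal A)\subseteq L$.

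Let $\pi$ group the states with equal labels. Every initial state, transition and final state of $\mathcal A/\pi$ comes from one of $\mathcal A$ with the same labels, so (i)–(iii) hold in $\mathcal A/\pi$. If an accepting path of $\mathcal A/\pi$ spells $a_1\cdots a_m$ and its states have labels $R_0,\dots,R_m$, then
$$a_1\cdots a_m\in a_1\cdots a_mR_m\subseteq a_1\cdots a_{m-1}R_{m-1}\subseteq\dots\subseteq R_0\subseteq L.\tag{2}$$
Thus $L(\mathcal A/\pi)\subseteq L$. By irreducibility $\pi$ is trivial, so distinct states have distinct labels. $\square$

**Theorem 3.** *Every regular language $L$ has a finite subset $S$ such that any automaton that is irreducible in $L$ and accepts $S$ recognizes $L$.*

**Proof.** By Proposition 2, finitely many automata are irreducible in $L$. Each one that does not recognize $L$ rejects some word of $L$. Let $S$ consist of one such word for each of them. $\square$

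## 4. Order-independent NFA learning

We restate Algorithm 1 of [6]. Starting from the automaton with no states makes its first step an instance of the general one.

**Algorithm 1 (OIL).** Let $\mathcal H_0$ be the automaton with no states. On reading $(P_t,N_t)$, apply the appropriate rule:

- **Keep.** If $\mathcal H_{t-1}$ rejects $N_t$ and accepts $P_t$, let $\mathcal H_t=\mathcal H_{t-1}$.
- **Extend.** If $\mathcal H_{t-1}$ rejects $N_t$ and also some word of $P_t$, form the disjoint union of $\mathcal H_{t-1}$ and $MA(P_t-L(\mathcal H_{t-1}))$. Let $\mathcal H_t$ be any quotient of this union that is irreducible in $\overline{N_{\le t}}$.
- **Restart.** If $\mathcal H_{t-1}$ accepts some word of $N_t$, run the algorithm afresh on $(P_1,N_{\le t}),\dots,(P_t,N_{\le t})$. Let $\mathcal H_t$ be the last hypothesis of this *inner run*.

The choice of quotient is unrestricted. It may vary from step to step and from one inner run to another.

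### 4.1. Example of a run

Let $L=a^2a^*$. On the block $(\{a^2\},\{a\})$, the algorithm merges the two ends of the path for $a^2$ and obtains an automaton for $(a^2)^*$. The next block $(\{a^3\},\{\lambda\})$ causes a restart with the negative set $\{\lambda,a\}$. Now the path for $a^2$ admits no merge. The path for $a^3$ can then be folded onto it so as to create a loop at its first, second or third state. These choices give three different automata, and each recognizes $L$.

### 4.2. Convergence of the OIL algorithm

We first record what the rules maintain on a presentation of a language $L$.

**Proposition 4.** *Every step can be carried out, and inner runs never restart. In every run, main or inner, the $j$-th hypothesis accepts $P_{\le j}$ and is irreducible in $\overline N$, where $N\subseteq\overline L$ is the set of negative words in the first $j$ blocks of that run.*

**Proof.** The last assertion holds for $j=0$, and Keep preserves it by (1). In Extend, the disjoint union accepts $P_{\le j}$ and rejects $N$. Merging states for as long as $N$ remains rejected produces an irreducible quotient, and any such quotient satisfies the assertion. An inner run has the same negative set in every block, so none of its hypotheses triggers Restart. The assertion therefore holds throughout inner runs, and hence also after a Restart. $\square$

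**Theorem 5.** *For all choices of the quotients, OIL identifies every regular language $L$ in the limit.*

**Proof.** Fix a complete presentation of $L$ and an execution of the algorithm on it. Take $S$ from Theorem 3 and $k\ge1$ with $S\subseteq P_{\le k}$.

*It suffices to find one hypothesis of index at least $k$, in the main run or an inner run, that rejects $\overline L$.* Indeed, by Proposition 4 and (1), such a hypothesis accepts $S$ and is irreducible in $L$, so it recognizes $L$. All later steps, inner or main, then apply Keep.

Suppose there are finitely many restarts, and take $t\ge k$ after all of them. Keep and Extend never lose an accepted word, so $L(\mathcal H_t)\subseteq L(\mathcal H_s)\subseteq\overline{N_{\le s}}$ for all $s\ge t$. Hence $\mathcal H_t$ rejects $\overline L$.

Suppose instead there are infinitely many restarts. For a restart at step $t\ge k$, let $\mathcal B_t$ be the $k$-th hypothesis of its inner run. It rejects $N_{\le t}$, and it has no more states than $MA(P_1),\dots,MA(P_k)$ together. This bound does not depend on $t$, so a single automaton equals $\mathcal B_t$ for infinitely many $t$. That automaton rejects $N_{\le t}$ for arbitrarily large $t$, and hence rejects $\overline L$. (The restarts then stop, so this case cannot in fact occur.) $\square$

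## 5. Universal samples

The proof of the main theorem is complete. We now show that the same reasoning gives Proposition 11, Theorem 15, Proposition 16 and Corollary 17 of [6] with their original definitions.

Let $L$ have $n$ residuals. The states of its *universal automaton* $\mathcal U$ are the intersections of residuals. A state $X$ is initial if $X\subseteq L$ and final if $\lambda\in X$, and $(X,a,Y)$ is a transition if $aY\subseteq X$. Thus $\mathcal U$ has at most $2^n$ states, and $L(\mathcal U)\subseteq L$ by (2).

A family of accepting paths *spans* the subautomaton formed by their states and transitions, with their first states initial and their last states final. A finite set $D\subseteq L$ is a *universal sample* if every choice of one accepting path of $\mathcal U$ for each word of $D$ spans an automaton that recognizes $L$.

**Corollary 6.** *Let $L$ be regular.*

1. *$L$ has a finite universal sample.*
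2. *If $D$ is a universal sample, every quotient of $MA(D)$ irreducible in $L$ recognizes $L$.*
3. *For every finite $D\subseteq L$ there is a finite $N\subseteq\overline L$ such that every quotient of $MA(D)$ irreducible in $\overline N$ is irreducible in $L$. If $D$ is universal, all these quotients recognize $L$.*

**Proof.** For the first part, let $D$ contain one rejected word of $L$ for each subautomaton of $\mathcal U$ that does not recognize $L$. A subautomaton spanned by paths for all the words of $D$ accepts $D$, so it is none of these.

For the second part, the labeling in Proposition 2 is injective, and by (i)–(iii) it identifies the quotient with a subautomaton of $\mathcal U$. Choose the accepting paths for the words of $D$ inside this subautomaton. They span an automaton that recognizes $L$, so the quotient recognizes $L$ too.

For the third part, let $N$ contain one accepted word of $\overline L$ for each quotient of $MA(D)$ that accepts such a word. A quotient irreducible in $\overline N$ then accepts only words of $L$, so it is irreducible in $L$ by (1). The last claim follows from the second part. $\square$

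The proof of [6, Proposition 16] chooses negative words only for merges of a single pair of states. The next example shows why we have used all quotients.

**Example 7.** Let $L=\{a,b\}^*-\{aab\}$ and $D=\{a,b\}$. Merging one pair of states of $MA(D)$ gives the language $a^*+b$, the language $a+b^*$, or a set of words of length at most two. All of these lie in $L$, so single pairs contribute no negative word. Yet for $N=\emptyset$ the one-state quotient is irreducible in $\overline N$ and accepts $aab$.

## 6. Conclusions

The convergence of *OIL* follows from two finiteness facts. Finitely many automata are irreducible in the target language, and finitely many can appear at a fixed position of an inner run. Regularity is needed only for the first.

The proof never uses that the result of Extend is a quotient. That result need only be irreducible in $\overline{N_{\le t}}$, accept every word that the disjoint union accepts, and have no more states than the union. Theorem 5 therefore holds for any method of generalization with these three properties.
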